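# The Exact Extent of Loss Surface Implicit Regularization in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that deep networks generalize because stochastic gradient descent (SGD) is captured by local minima of the population risk, and these minima form a small set. We determine this set up to closure. Consider least squares regression on a cube of dimension at least two, with any smooth positive design density and any smooth non-constant regression function. A function is an $L^2$-limit of local minima of fully connected ReLU networks with nine layers if and only if it satisfies two equations and finitely many inequalities. These conditions come from affine maps of the output and of the input. For analytic data, the same set is the closure of the possible limits of Gaussian SGD with unlimited data. Any sample can be memorized, to arbitrary accuracy, at a population minimum that predicts almost as badly as a constant and at which SGD stagnates. Finally, uniform convergence over population minima can be as slow as $\sqrt{D/n}$, up to logarithms, with $D$ parameters and $n$ observations. The proofs construct networks that test their own weights on a small part of the input space.

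## I. Introduction

We study regression with deep ReLU networks. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $f_\theta$ be a network with parameter $\theta\in\mathbb R^D$. The population risk and the empirical risk are
$$R(\theta)=\mathbb E(Y-f_\theta(X))^2,\qquad R_n(\theta)=\frac1n\sum_{i=1}^n(Y_i-f_\theta(X_i))^2 .$$
We ask what can be said about the function $f_\theta$ if we know only that $\theta$ is a local minimum of $R$, or that SGD has come to rest there.

### A. Background

Counting parameters bounds the generalization gap $R-R_n$ of bounded networks with $L$ layers by roughly $\sqrt{LD/n}$ [2]. Norm-based bounds avoid $D$, but the norms can grow with $n$ during training [3].

Imaizumi and Schmidt-Hieber [1] proposed another source of regularization, namely the population loss surface itself. In their picture, SGD stagnates near population minima, so uniform convergence is needed only there. Under local convexity and smoothness assumptions, their bound involves the number and the dimension of the minima in place of $D$. They leave open whether $D$ returns through such quantities.

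The underlying question is which functions occur at population minima. If they formed a small class irrespective of the width, the loss surface would regularize every algorithm that ends at one of them.

### B. Summary of Results

A network can always change its output by an affine map and precompose its input with an affine map. First-order optimality under these changes defines a set $\mathcal S\subset L^2$ that depends only on the distribution of $(X,Y)$. We show that there is no further restriction.

**Theorem 1 (Informal statement of Theorems 3 and 4).** *For every depth $L\ge9$, the functions realized at population minima are dense in $\mathcal S$. For analytic data, so are the functions at which SGD stagnates. Every limit of SGD lies in $\mathcal S$.*

The set $\mathcal S$ contains a relatively open part of a sphere of codimension two in $L^2$. Thus the regularization is real, but it consists of finitely many constraints. Our second result measures the statistical cost.

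**Theorem 2 (Informal statement of Theorem 6).** *For a fixed regression problem with Gaussian noise, there are networks with at most $D$ parameters for which the largest generalization gap among population minima is at least of order $\min\{1,\sqrt{D/(n\log^2D)}\}$.*

The proofs have three ingredients: (I) a variational problem of fixed dimension whose solution approximates a given element of $\mathcal S$; (II) a locking construction that reduces the full parameter space to this problem; and (III) a stability analysis of SGD at the resulting non-smooth minima.

### C. Related Work and Comparison

Suboptimal local minima on finite data sets are constructed in [4]–[6]. For deep networks and population risks, the closest result is due to Christof and Kowalczyk [7]. They obtain spurious minima for every non-affine target, and these minima realize affine or constant functions. We borrow from [5] and [7] the use of units that are always active or always inactive.

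More is known for one hidden layer. Critical points are classified for univariate affine targets in [8]. A specially built target with uncountably many minimizing functions is given in [9], and minima at many risk levels are given in [10]. Gaussian teacher–student models are treated in [11]–[13]. These works exhibit particular families of minima or treat special targets. We characterize the closure of all minima for general targets, and we prove that a dense subfamily is stable under SGD.

The idea that a model could protect its weights by failing when they change was suggested informally by Hubinger [14]. Methods that obstruct fine-tuning are studied in [15] and [16]. Our lock is an exact penalty in which all weights, including those of the penalty, are trainable. The stability proof combines the Moreau envelope method of [17] with Łojasiewicz arguments as in [18] and [19].

### D. Notation

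Let $P$ be the law of $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Euclidean norms are written $|\cdot|$. For an affine map, this means the norm of its coefficients. The ReLU is $\sigma(t)=\max\{t,0\}$. Constants $C$ may change from line to line.

## II. Setting

### A. Deep Neural Network

A network with $L$ layers is $f_\theta=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$, with affine maps $A_\ell$ and scalar output. The parameter $\theta$ consists of all weights and biases. The *pattern* at $(\theta,x)$ records which units have positive preactivation.

### B. Supervised Learning Problem

The input $X$ has a density $q$ on $\mathcal X=[0,1]^p$, and $\mathbb EY^2<\infty$. With $f^*(x)=\mathbb E[Y\mid X=x]$, the risk $R(\theta)$ equals $\|f_\theta-f^*\|^2$ plus a constant.

### C. Stochastic Gradient Descent

Let $\nabla_\theta f_\theta(x)$ be the backpropagation gradient, obtained by freezing the pattern. Put $\nabla R(\theta)=2\int(f_\theta-f^*)\nabla_\theta f_\theta\,dP$. We consider
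$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla R(\theta_t)+U_{t+1}\big),\qquad \eta_t=\eta_1t^{-\alpha},\quad 2/3<\alpha\le1. \tag{1}$$
Here $U_{t+1}$ is a martingale difference for a filtration $(\mathcal F_t)$, and $\mathbb E[|U_{t+1}|^2\mid\mathcal F_t]$ is at most a fixed locally bounded function of $\theta_t$.

This covers minibatch SGD with fresh observations and any batch size. We speak of *Gaussian SGD* if $U_{t+1}$ is conditionally Gaussian with non-singular covariance.

## III. Key Notion and Assumption

### A. Population Minima and Stagnation

Let $\mathcal M_L$ be the set of functions $f_\theta$ such that $\theta$ is a local minimum of $R$, for a network with $L$ layers and arbitrary widths.

**Definition 1.** A local minimum $\theta_*$ is a *stagnation point* if for all $\delta,\varepsilon>0$ there are $\delta'>0$ and $\bar t$ with the following property. If $|\theta_{t_0}-\theta_*|\le\delta'$ at a given time $t_0\ge\bar t$, then, with conditional probability at least $1-\varepsilon$, the iterates stay within $\delta$ of $\theta_*$ for all $t\ge t_0$ and converge.

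### B. Data Distribution and Affine Optimality

The first assumption holds throughout. The second is used only for stagnation.

**Assumption 1.** We have $p\ge2$. The functions $q$ and $f^*$ extend to $C^1$ functions on a neighborhood of $\mathcal X$. On $\mathcal X$, $q$ is positive and $f^*$ is not constant.

**Assumption 2.** These extensions can be chosen real analytic.

An affine vector field $\xi:\mathbb R^p\to\mathbb R^p$ is *inward* if $\xi\cdot\nu\le0$ on $\partial\mathcal X$, where $\nu$ is the outer normal. The inward fields form a polyhedral cone $\mathcal V$. For $g\in L^2(P)$ and $r=g-f^*$, put
$$Q_g(\xi)=\int_{\mathcal X}\big\{2qr\,\xi\cdot\nabla f^*-r^2\operatorname{div}(q\xi)\big\}\,dx .$$

**Definition 2.** The set of *affinely stationary* functions is
$$\mathcal S=\big\{g\in L^2(P):\ \langle g-f^*,1\rangle=\langle g-f^*,g\rangle=0,\quad Q_g\ge0\text{ on }\mathcal V\big\}.$$

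The set $\mathcal S$ is closed. Since $Q_g$ is linear in $\xi$, it is defined by finitely many conditions.

To interpret $Q_g$, let $g$ be Lipschitz near $\mathcal X$. The divergence theorem gives
$$\frac{d}{dt}\Big|_{t=0}\|g\circ(\mathrm{id}+t\xi)-f^*\|^2=2\langle r,\xi\cdot\nabla g\rangle=Q_g(\xi)+\int_{\partial\mathcal X}qr^2\,\xi\cdot\nu. \tag{2}$$
This is an inner variation, as in Pohozaev's identity. The boundary term is not continuous in $L^2$, but it is non-positive for inward fields. This is why an inequality survives in the limit.

## IV. Main Result

### A. Population Minima

**Theorem 3 (Closure of the population minima).** *For every $L\ge9$, the closure of $\mathcal M_L$ in $L^2(P)$ is $\mathcal S$.*

*Moreover, let $g\in\mathcal S$ and $\varepsilon>0$, let $x^{(1)},\dots,x^{(n)}\in(0,1)^p$ be distinct, and let $y^{(1)},\dots,y^{(n)}\in\mathbb R$. Then every sufficiently wide network with $L$ layers has a local minimum $\theta_*$ of $R$ with*
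$$\|f_{\theta_*}-g\|\le\varepsilon,\qquad \max_i|f_{\theta_*}(x^{(i)})-y^{(i)}|\le\varepsilon .$$

*Example.* Let $X$ be uniform and $f^*(x)=x_1$. The two equations give $\langle r,1\rangle=0$ and $\langle r,x_1\rangle=-\|r\|^2$. For an inward field with $\xi_1=b_0-b_1x_1+\sum_{j\ge2}b_jx_j$, we therefore have
$$Q_g(\xi)=2\sum_{j\ge2}b_j\langle r,x_j\rangle+\Big(3b_1-\sum_{j\ge2}\partial_j\xi_j\Big)\|r\|^2 .$$
Here $\partial_j\xi_j\le0$, and a suitable $b_0$ exists exactly when $b_1\ge\sum_{j\ge2}|b_j|$. The inequalities thus reduce to
$$|\operatorname{Cov}(g(X),X^j)|\le\tfrac32\|g-f^*\|^2,\qquad j=2,\dots,p,$$
where $X^j$ is the $j$th coordinate of $X$. In particular, the least squares affine function of $x_1+tx_2$ is a limit of population minima if and only if $t=0$ or $|t|\ge2/3$. The loss surface excludes a small error in the direction and permits a large one.

### B. Stagnation

**Theorem 4 (Limits of SGD).**

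*(i) For any architecture, almost surely on the event that (1) converges, the limit function belongs to $\mathcal S$.*

*(ii) Under Assumption 2, the minima in Theorem 3 can be chosen to be stagnation points. In particular, let $g\in\mathcal S$, $\varepsilon>0$ and $L\ge9$. In every sufficiently wide network, Gaussian SGD from any initial value converges with positive probability to a function within $\varepsilon$ of $g$.*

The constant $\mathbb EY$ lies in $\mathcal S$ by (2). Applying both theorems to it gives the following.

**Corollary 5 (Stable memorization).** *For every $n$ and $\varepsilon>0$, almost surely there is a local minimum $\theta_*$ of the population risk, in a network with nine layers, such that*
$$R_n(\theta_*)\le\varepsilon,\qquad R(\theta_*)\ge\operatorname{Var}(Y)-\varepsilon .$$
*Under Assumption 2, it can be chosen to be a stagnation point.*

Thus an infinite stream of fresh observations need not remove the memorization of an earlier sample.

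### C. Generalization Gap Bound

**Theorem 6 (Lower bound on the generalization gap).** *Fix $g\in\mathcal S$ and $\varepsilon>0$. There are $c,C>0$, depending only on $g$, $\varepsilon$ and the law of $(X,Y)$, such that the following holds for every integer $k\ge C$.*

*Some network with nine layers and $D\le Ck\log^2k$ parameters has a set $\Theta_k$ of at least $e^{ck}$ local minima of $R$. Their functions are bounded by $C$, lie within $\varepsilon$ of $g$, and have pairwise distances at least $c$. Under Assumption 2, all of them are stagnation points.*

*If $Y-f^*(X)$ is non-degenerate Gaussian and independent of $X$, then for $n\ge Ck$,*
$$\mathbb E\max_{\theta\in\Theta_k}\{R(\theta)-R_n(\theta)\}\ge c\sqrt{k/n}.$$

This matches parameter counting up to logarithms. The choice $g=f^*$ shows that restricting attention to minima with excess risk below a fixed small constant does not help.

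### D. Proof Outline

We encode $g$ in a shallow network $G$ that vanishes near the corner $0$ of the cube. We first optimize only an affine input map $\phi$ and a scalar output map $\chi$. The function $\chi$ has a V-shaped minimum at zero, and the fit $\chi\circ G\circ\phi$ exceeds $f^*$ near the corner. Any non-zero signal arriving there increases the risk to first order.

We then use inputs near the corner to run tests. Each test checks a linear relation among the units of $G$, and its discrepancy is amplified and sent to $\chi$. The relations determine $G$ up to affine changes of input and output. Any other perturbation therefore loses more near the corner than it gains elsewhere.

## V. Conclusion

Up to $L^2$-closure, the population loss surface of a deep ReLU network enforces affine stationarity and nothing more. For analytic data, requiring stability under SGD does not shrink this set. A bound that is free of $D$ must therefore use information about which minima are reached.

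Our minima are not strict, have large weights, and may have very small basins. We do not claim that standard initializations are likely to find them. The risk is not differentiable at these points, so they lie outside the local smoothness assumption of [1]. Our networks also have biases, which [1] omits. The results do not cover smaller depths, $p=1$, or the subclass of minima at which $R$ is smooth.

## VI. Proof of Theorem 3

If $f\in\mathcal M_L$, then $f+t$, $(1+t)f$ and $f\circ(\mathrm{id}+t\xi)$ are realized by nearby parameters for small $t$. Differentiating and using (2) gives $f\in\mathcal S$. It remains to prove the approximation statement.

### A. Regular Functions

Call $g\in\mathcal S$ *regular* if it is not constant, $g-f^*\in C_c^\infty((0,1)^p)$, and $Q_g>0$ on $\mathcal V\setminus\{0\}$.

**Lemma 7.** *Every $g\in\mathcal S$ is an $L^2$-limit of regular functions whose values at the $x^{(i)}$ converge to the $y^{(i)}$.*

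*Proof.* Let $\Phi(\xi)=-\int_{\mathcal X}\operatorname{div}(q\xi)=-\int_{\partial\mathcal X}q\,\xi\cdot\nu$. This is positive on $\mathcal V\setminus\{0\}$, because an affine function that vanishes on two opposite faces is zero. Hence $\mathcal V_1=\{\xi\in\mathcal V:\Phi(\xi)\le1\}$ is compact and convex.

For $\xi\in\mathcal V_1$, let $\psi_\xi$ be $2\xi\cdot\nabla f^*-f^*$ minus its mean. If $\psi_\xi=0$, then $2\xi\cdot\nabla f^*=f^*-b$ for a constant $b$. The forward flow of $\xi$ stays in $\mathcal X$, and along it $f^*-b$ is multiplied by $e^{t/2}$. Boundedness forces $f^*\equiv b$, which is excluded.

The element $\psi$ of least norm in the compact convex set $\{\psi_\xi\}$ therefore satisfies $\langle\psi,\psi_\xi\rangle\ge\|\psi\|^2>0$. Taking $\xi=0$ gives $e:=-\langle\psi,f^*\rangle>0$. For small $t>0$, set
$$g^\pm=f^*+t\psi\pm\big(te-t^2\|\psi\|^2\big)^{1/2}.$$
Both equations in Definition 2 hold on average over the two signs. For $\xi\in\mathcal V$ with $\Phi(\xi)=1$,
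$$\tfrac12\big(Q_{g^+}(\xi)+Q_{g^-}(\xi)\big)=t\langle\psi,\psi_\xi\rangle+O(t^2)>0.$$

Lyapunov's convexity theorem [20, Theorem 5.5] states that a finite non-atomic $\mathbb R^m$-valued measure has convex range. So we can partition $\mathcal X$ into three sets that carry the fractions $1-\lambda$, $\lambda/2$, $\lambda/2$ of any finite list of integrals. Let $\tilde g$ equal $g$, $g^+$, $g^-$ on these sets.

Include in the list the integrands of the two equations, of $Q$ on a basis of affine fields, and of the squared distances to $g$ and to $\mathbb EY$, each evaluated at $g$, $g^+$ and $g^-$. Then $\tilde g$ belongs to $\mathcal S$, is not constant, and satisfies the inequalities strictly. Also $\|\tilde g-g\|^2=O(\lambda)$.

Next approximate $\tilde g-f^*$ in $L^2$ by functions in $C_c^\infty((0,1)^p)$ that have the required values at the $x^{(i)}$. The strict inequalities persist. The gradients of the two equations at $\tilde g$ are $1$ and $2\tilde g-f^*$. They are linearly independent, since otherwise $\langle\tilde g-f^*,\tilde g\rangle=-\operatorname{Var}(f^*(X))/4\ne0$. By the implicit function theorem, we restore the equations by adding two fixed test functions with coefficients tending to zero. ∎

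### B. The Reduced Problem

Let $g$ be regular. After changing the signs of $Y$, $g$ and the $y^{(i)}$ if necessary, there is $x^\circ\in(0,1)^p$, different from all $x^{(i)}$, with $f^*(x^\circ)>f^*(0)$.

Extend $g$ to $\mathcal X'=[-1,2]^p$ by a constant $W$. Let $B_0=[-\rho,\rho]^p$. Let $B_{\pm1},B_{\pm2}$ be four disjoint cubes of side $\rho$ within distance $O(\rho)$ of $x^\circ$. For a constant $H$, define
$$G^0=i\ \text{ on }B_i\quad(|i|\le2),\qquad G^0=H-g\ \text{ elsewhere}.$$
For $\omega=(a,b,c,\beta_+,\beta_-)$, put $\tau=(aH+b-c)/(a+\beta_+)$. We will have $\tau>0$, so the following function is continuous:
$$\chi_\omega(u)=\begin{cases}c+\beta_+\sigma(u)+\beta_-\sigma(-u),&u\le\tau,\\ a(H-u)+b,&u\ge\tau.\end{cases}$$
For an affine field $\xi$, not necessarily inward, write $\phi=\mathrm{id}+\xi$ and
$$F_G(\omega,\xi,s)=\|\chi_\omega(G\circ\phi+s)-f^*\|^2 .$$

**Lemma 8.** *Let $\varepsilon>0$. For suitable $W,H$ and every sufficiently small $\rho$, there is $\delta>0$ with the following property. Suppose that $G$ is continuous, $G=0$ on $B_0$, and $\|G-G^0\|_{L^2(\mathcal X')}\le\delta$. Then there are $\gamma>0$ and a point $(\omega_*,\xi_*)$, in a compact set independent of $G$, such that:*

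*(a) $F_G(\omega,\xi,s)\ge F_G(\omega_*,\xi_*,0)+\gamma|s|$ in a neighborhood of $(\omega_*,\xi_*,0)$.*

*(b) The map $\phi_*$ is invertible, $\phi_*(\mathcal X)\subset\operatorname{int}\mathcal X'$, and $\phi_*(0)\in\operatorname{int}B_0$. At $\omega_*$ we have $a,\beta_\pm>0$ and $3\le\tau\le H-\sup g-1$, and $c>f^*$ on $\mathcal X\cap\phi_*^{-1}(2B_0)$.*

*(c) $|a_*-1|+|b_*|+|\xi_*|<\varepsilon$ and $\|\chi_{\omega_*}\circ G\circ\phi_*-g\|<\varepsilon$.*

*Proof. Step 1: the input map.* Let $E(a,b,\xi)=\|a\,g\circ\phi+b-f^*\|^2$. Let $\bar E$ be the same quantity when $g$ is extended by $f^*$ instead of $W$. Then $\bar E$ is $C^1$ near $(1,0,0)$. By (2) and the two equations, as $(a,b,\xi)\to(1,0,0)$,
$$\bar E(a,b,\xi)=E(1,0,0)+\|(a-1)g+b\|^2+Q_g(\xi)+o(|\xi|).$$
For large $W$, we have $E-\bar E\ge\frac{W^2}4\mathbb P(\phi(X)\notin\mathcal X)$ near this point. The probability equals $\Phi_+(\xi)+o(|\xi|)$, where $\Phi_+(\xi)=\int_{\partial\mathcal X}q\,\sigma(\xi\cdot\nu)$.

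The function $\Phi_+$ vanishes exactly on $\mathcal V$. By compactness, $Q_g+W^2\Phi_+/4$ is positive on the unit sphere if $W$ is large. Since $g$ is not constant, there are $c_1>0$ and a small closed ball $\Omega_1$ around $(1,0,0)$ on which
$$E(a,b,\xi)\ge E(1,0,0)+c_1\big(|\xi|+(a-1)^2+b^2\big). \tag{3}$$

*Step 2: the output map.* Write $f_0^*=f^*(0)$ and $f_1^*=f^*(x^\circ)$. Consider the strictly convex quadratic
$$q(0)(c-f_0^*)^2+q(x^\circ)\sum_{\pm}\sum_{i=1,2}(c+i\beta_\pm-f_1^*)^2. \tag{4}$$
Its minimizer has $c=c^0\in(f_0^*,f_1^*)$ and $\beta_\pm=\beta^0=\frac35(f_1^*-c^0)$. It satisfies
$$q(0)(c^0-f_0^*)=2\gamma_0,\qquad q(x^\circ)\sum_{i=1,2}(c^0+i\beta^0-f_1^*)=-\gamma_0, \tag{5}$$
where $\gamma_0=q(x^\circ)(f_1^*-c^0)/5>0$.

Let $\Omega_2$ be a closed ball around this minimizer on which $\beta_\pm>0$ and $c>f_0^*$. Put $\Omega=\Omega_1\times\Omega_2$. For large $H$, the bounds on $\tau$ in (b) hold throughout $\Omega$. Hence $F_{G^0}(\omega,\xi,0)=E(a,b,\xi)+O(\rho^p)$ uniformly on $\Omega$.

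Take any minimizer of $F_{G^0}(\cdot,\cdot,0)$ over $\Omega$, and let $\rho\to0$. By (3), $(a,b)\to(1,0)$ and $|\xi|=O(\rho^p)=o(\rho)$. This is where $p\ge2$ is needed.

The variables $c,\beta_\pm$ affect only the loss on the sets $\phi^{-1}(B_i)$. This loss, divided by $\rho^p$, converges to (4) uniformly on $\Omega_2$. Thus the minimizer converges to the center of $\Omega$. For small $\rho$, it is interior and satisfies (b) and (c) with $G^0$ in place of $G$.

*Step 3: the shift.* For almost every $s$,
$$\partial_sF_G=2\int\big(\chi_\omega(G\circ\phi+s)-f^*\big)\,\chi_\omega'(G\circ\phi+s)\,dP. \tag{6}$$
At a minimizer from Step 2, stationarity in $b$ shows that the residual integrates to zero outside the sets $\phi^{-1}(B_i)$. By (5), the limits of (6) for $G^0$ as $s\to0\pm$ are therefore $\pm4\beta^0\gamma_0\rho^p(1+o(1))$. Fix $\rho$ so small that they have the indicated signs for all minimizers.

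Now let $G\to G^0$ in $L^2(\mathcal X')$, with $G=0$ on $B_0$. Then $F_G(\cdot,\cdot,0)$ converges uniformly on $\Omega$. Its minimizers $(\omega_*,\xi_*)$ accumulate only at minimizers for $G^0$, so eventually they are interior and satisfy (b) and (c).

Suppose also that $(\omega,\xi)$ tends to a minimizer for $G^0$ and that $s\to0\pm$. The first factor in (6) converges in $L^2$. The second is bounded and converges in probability, since $G=0$ on $B_0$ and $G^0$ stays away from $0$ and $\tau$ elsewhere. Hence (6) converges to the corresponding limit above.

By compactness, for $G$ close to $G^0$ we have $\operatorname{sign}(s)\,\partial_sF_G\ge\gamma>0$ near $(\omega_*,\xi_*,0)$. Integration in $s$ gives (a). ∎

### C. Shallow Approximation

Let $G=\sum_{j=1}^h\epsilon_j\sigma(l_j)$, with signs $\epsilon_j$ and affine functions $l_j$. Put $\lambda_j=\epsilon_jl_j$. We call $G$ *admissible with precision $N$* if the following hold.

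- **(A1)** All $l_j$ are negative on $B_0$, and $\max_jl_j>0$ on $\mathcal X'\setminus\operatorname{int}(2B_0)$.
- **(A2)** No non-empty subsum of the $\lambda_j$ is constant, and the hyperplanes $\{l_j=0\}$ are distinct.
- **(A3)** All coefficients of the $\lambda_j$ lie in $2^{-N}\mathbb Z$, and their absolute values sum to at most $2^N$.

**Lemma 9.** *Every continuous function on $\mathcal X'$ that vanishes on $B_0$ is a uniform limit of admissible networks.*

*Proof.* We use Helgason's support theorem [21, Chapter I, §2]. It states that a continuous compactly supported function vanishes outside a compact convex set if its integrals over all hyperplanes missing that set are zero.

Let a signed measure on $\mathcal X'$ annihilate every $\sigma(l)$ with $l<0$ on $B_0$. Mollify it at scale $t$ and differentiate twice in the offset of $l$. The mollified measure has zero integral over every hyperplane missing the closed $t$-neighborhood of $B_0$, so it is supported in that neighborhood. Letting $t\to0$ shows that the measure is supported in $B_0$. The Hahn–Banach theorem now gives approximation by networks with all $l_j<0$ on $B_0$.

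Adding small multiples of $\sigma(\pm x_k-3\rho/2)$ gives (A1), which is an open condition. Round all coefficients to $2^{-N_0}\mathbb Z$ with $N_0$ large. Then add $2^{-N}x_p$ to every $\lambda_j$, where $N$ is large and $2^{N-N_0}>h$. Every non-empty subsum now has a non-zero coefficient of $x_p$.

Finally, merge units with the same hyperplane. By (A1) they have the same orientation, so merging adds their $\lambda_j$. This gives (A2) and (A3). ∎

### D. Locking the Weights

**Proposition 10.** *Let $G$ be admissible, and let $(\omega_*,\xi_*)$ satisfy (a) and (b) of Lemma 8. Then $\chi_{\omega_*}\circ G\circ\phi_*$ is realized at a local minimum $\theta_*$ of a network with nine layers. The first three hidden widths are $O((h+N)N)$, $O(N)$ and $O(h+N)$, and the others are bounded. The function is also realized at a local minimum after adding units, or after inserting layers behind the seventh.*

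*Proof.* A unit with a large positive bias is active on $\mathcal X$ for all nearby parameters. We call it *linear* and subtract the bias in the next layer. A unit is *off* on a compact set if its preactivation is negative there. This also persists for nearby parameters. Unspecified weights are zero at $\theta_*$ and are perturbed along with all the others.

*Step 1: switches and tests.* Write $y\in\mathbb R^p$ for the argument of $G$, and put $y_0=1$ and $V=3+\sup_{\mathcal X'}|G|$.

A *switch* $e$ consists of its own control variable $t_e$ and an affine function $\mu_e(y)$, called its value. For $0\le k\le p$ and $|i|\le N$, take three switches $e_{ki},e_{ki}',e_{ki}''$ with values $2^iy_k$, $-2^iy_k$, $-2^iy_k$. Take one *base switch* with value $-V$, and one further control variable $t_0$.

Collect these variables in $z=(y,t)\in\mathbb R^m$, where $m=O(N)$, and set
$$v(z)=G(y)+\sum_e\big\{\sigma(t_e+\mu_e(y))-\sigma(t_e)\big\}. \tag{7}$$
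A switch contributes $\mu_e$ if $t_e$ is large and zero if $t_e$ is very negative.

A *test* is a pair $(J,S)$. Here $J=\{j:l_j>0\}$ on an open cell of the hyperplane arrangement in $\mathbb R^p$, and $S$ is a set of non-base switches. We require $\sum_{j\in J}\lambda_j+\sum_{e\in S}\mu_e$ to be the constant $0$ or $1$, called the *level*. We use the following $O(h+N)$ tests.

1. Take $J=\emptyset$ with each of $S=\emptyset$, $\{e_{00}\}$, $\{e_{ki},e'_{ki}\}$, $\{e_{ki},e''_{ki}\}$ and $\{e_{k,i+1},e'_{ki},e''_{ki}\}$. Only $\{e_{00}\}$ has level $1$.
2. For each $j$, take two cells whose sets $J$ differ only in $j$. They exist by (A2). For each cell, obtain level $0$ by choosing $S$ from the binary expansion of $-\sum_{j'\in J}\lambda_{j'}$. This is possible by (A3).

For each test, choose an open ball whose closure lies in its cell. Take $A\ge4$ such that all $|\mu_e|<A/2$ on these balls and on $\mathcal X'$.

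The *region* of a test is the open set where $y$ lies in its ball, the controls of $S$ and of the base switch are within $1$ of $A$, and all other controls, including $t_0$, are within $1$ of $-A$. On this region, $v$ equals $-V$ plus the level. Choose $m+1$ affinely independent *probes* in each region.

*Step 2: the network.* Let $\Gamma:[0,\infty)\to\mathbb R^m$ be a polygonal path that equals $(\phi_*(0),-A,\dots,-A)$ on $[1/2,\infty)$. As its argument decreases from $1/2$ to $0$, the path first raises $t_0$ to $A$. It then does the following for each probe:

- move all coordinates except $t_0$ straight to those of the probe;
- lower $t_0$ to its value at the probe;
- pause for an interval of positive length;
- raise $t_0$ to $A$ again.

For small $\zeta>0$, define
$$T=\Big\{x\in\mathcal X:\sum_kx_k\le\zeta\Big\},\qquad z(x)=\Gamma\Big(\zeta^{-1}\sum_kx_k\Big)+\big(\phi_*(x)-\phi_*(0),0\big).$$
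We take $\zeta$ so small that $\phi_*(T)\subset\operatorname{int}B_0$, and that during each pause $z(x)$ lies in the interior of a small ball around the probe. These balls have closures in the test regions. They are so small that, for each test, any choice of one point per ball is uniformly affinely independent.

Let $I_0=[-V-\frac14,-V+\frac14]$, $I_1=I_0+1$ and $I_2=[-V+2,V]$. For a large constant $M$, let $\Psi$ be continuous and piecewise affine with
$$\Psi(v)=M(v+V)\ \text{on }I_0,\qquad \Psi(v)=M(v+V-1)\ \text{on }I_1,\qquad \Psi(v)=v\ \text{on }I_2.$$
It has four knots $b_1,\dots,b_4$, two in each gap between these intervals. Put $w=\Psi(v(z(x)))$ and $\Upsilon=3\sigma(t_0-2)-1$. With $\Lambda>\sup_{\mathcal X}|w|$, define
$$u=w-\sigma(w+\Lambda\Upsilon)+\sigma(\Lambda\Upsilon).$$
Then $u=w$ if $t_0<0$, while $u=0$ if $t_0=A$ or $w=0$. The output is $\chi_{\omega_*}(u)$, computed as follows.

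| Hidden layer | Linear units | Other units |
|---|---|---|
| 1 | $x$ | $\sigma(\zeta b-\sum_kx_k)$ for each knot $b\in(0,\frac12]$ of $\Gamma$ |
| 2 | $z$ | none |
| 3 | none | the units in (7), and $\sigma(t_0)$ |
| 4 | $v$ | $\sigma(t_0-1)=\sigma(\sigma(t_0)-1)$ |
| 5 | $v$ | the four $\sigma(b_i-v)$, and $\sigma(t_0-2)=\sigma(\sigma(t_0-1)-1)$ |
| 6 | $w$ | $\sigma(w+\Lambda\Upsilon)$ and $\sigma(\Lambda\Upsilon)$ |
| 7 | $u$ | none |
| 8 | $u$ | $\sigma(u)$ and $\sigma(u-\tau_*)$ |

We call $\sigma(u)$ the *corner unit*. Its output weight $\beta_++\beta_-$ is positive. The five units in the last column that involve $t_0$ or $\Upsilon$ are the *gate units*. They are off when $t_0<0$.

On $T$, either $t_0=A$ or $v\in\{0,-V,-V+1\}$, so $u=0$. Outside $T$, we have $u=G\circ\phi_*$. Hence $f_{\theta_*}=\chi_{\omega_*}\circ G\circ\phi_*$ on all of $\mathcal X$.

*Step 3: perturbed parameters.* Let $\theta$ be close to $\theta_*$. The neighborhood may depend on $M$, but the constants below do not.

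Let $z_\theta$ and $v_\theta$ be the linear units in layers 2 and 4, with their original large biases subtracted. Let $u_\theta$ be the preactivation of the corner unit. Layer 7 has only one unit, so $f_\theta=\chi_\omega(u_\theta)$ for some $\omega$ close to $\omega_*$.

During pauses and outside $T$, the gate units are off. On these sets $u_\theta=\Psi_\theta(v_\theta)$ for a single scalar function $\Psi_\theta$. This function is affine on each of $I_0,I_1,I_2$, with coefficients close to those of $\Psi$. It has zeros $o_0\in I_0$ and $o_1\in I_1$, and $\kappa=o_1-o_0$ is close to $1$.

Rescale $u_\theta$ by a factor close to $1$, and adjust $\omega$ accordingly, so that $\Psi_\theta$ has slope $1/\kappa$ on $I_2$. Its slopes on $I_0$ and $I_1$ are at least $M/2$. Define
$$\mathcal E=\int_T|u_\theta|\,dP .$$
For affine functions on $\mathbb R^m$, write $\approx$ if their coefficients differ by at most $C\mathcal E/M$.

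For the $j$th unit of $G$, let $\lambda_j'$ be its perturbed preactivation, as a function of $z$, multiplied by its weight into $v_\theta$. For a switch, let $\mu_e'$ be the sum of the two corresponding products. During the pauses of a test $(J,S)$ with level $i$, we have $v_\theta-o_i=\ell(z_\theta)$, where
$$\ell=b'+\mu'_{\rm base}+\sum_{j\in J}\lambda_j'+\sum_{e\in S}\mu_e'-o_i$$
and the constant $b'$ is the same for all tests.

On these sets, $|\ell(z_\theta)|\le2|u_\theta|/M$. Each pause has positive probability, so it contains a point where $|u_\theta|\le C\mathcal E$. Affine independence gives $\ell\approx0$. Subtracting the test $(\emptyset,\emptyset)$ yields
$$\sum_{j\in J}\lambda_j'+\sum_{e\in S}\mu_e'\approx i\kappa. \tag{8}$$

Define a linear map $\mathcal L$ on affine functions of $y$ by $\mathcal L1=\kappa$ and $\mathcal Ly_k=\mu'_{e_{k0}}$ for $k\ge1$. By (8), the first group of tests gives
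$$\mu'_{e_{00}}\approx\kappa,\qquad \mu'_{e'_{ki}}\approx\mu'_{e''_{ki}}\approx-\mu'_{e_{ki}},\qquad \mu'_{e_{k,i+1}}\approx2\mu'_{e_{ki}}.$$
Thus $\mu_e'\approx\mathcal L\mu_e$ for all non-base switches. Subtracting the two tests associated with $j$ now gives $\lambda_j'\approx\mathcal L\lambda_j$.

Outside $T$, the non-linear units in layer 1 are off, so $z_\theta$ coincides with an affine map $Z$. Define $\phi_k=\kappa^{-1}(\mathcal Ly_k)\circ Z$. Then $\phi$ is affine, is close to $\phi_*$, and satisfies $(\mathcal L\lambda_j)\circ Z=\kappa\,\lambda_j\circ\phi$.

The switches are also off outside $T$, so there $v_\theta=b'+\sum_j\epsilon_j\sigma(\epsilon_j\lambda_j'\circ Z)\in I_2$. Since $\sigma$ is Lipschitz and positively homogeneous,
$$\sup_{\mathcal X\setminus T}|u_\theta-G\circ\phi-s|\le C_1\mathcal E/M \tag{9}$$
for a constant $s$ that tends to zero as $\theta\to\theta_*$.

*Step 4: comparison of risks.* Let $C_0$ be a Lipschitz constant of $u\mapsto(\chi_\omega(u)-f^*(x))^2$ on $[-V,V]$, uniformly in $x$ and in $\omega$ near $\omega_*$. By (b), there is $c_2>0$ such that
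$$(\chi_\omega(u_\theta)-f^*)^2\ge(c-f^*)^2+c_2|u_\theta|\qquad\text{on }T.$$
Neither constant depends on $\zeta$ or $M$. Since $G\circ\phi=0$ on $T$, combining this with (9) and (a) gives
$$\|f_\theta-f^*\|^2\ge F_G(\omega_*,\xi_*,0)+\big(\gamma-C_0P(T)\big)|s|+\big(c_2-C_0C_1/M\big)\mathcal E .$$
Choose first $\zeta$ small and then $M$ large, so that both brackets are positive. Then $\theta_*$ is a local minimum.

Extra units can be made off by giving them zero weights and bias $-1$. Extra layers behind the seventh, each with one linear unit, are absorbed into $\Psi_\theta$. ∎

### E. Combining the Results

By Lemma 7, we may assume that $g$ is regular and nearly has the prescribed values. Apply Lemma 8 with a small tolerance, and with $\rho$ so small that the $B_i$ avoid fixed neighborhoods of the $x^{(i)}$.

Modify $G^0$ in a thin neighborhood of its discontinuities to obtain a continuous function that vanishes on $B_0$. By Lemma 9, there is an admissible $G$ with $\|G-G^0\|_{L^2(\mathcal X')}\le\delta$ that is uniformly close to $H-g$ near the $x^{(i)}$.

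Proposition 10 gives a local minimum whose function is close to $g$ by (c). At $x^{(i)}$, this function equals $a_*\big(H-G(\phi_*(x^{(i)}))\big)+b_*$ by (b), which is close to $g(x^{(i)})$. This proves Theorem 3. ∎

## VII. Proof of Theorem 4

### A. Limits of SGD

Each of the families $f_\theta+t$, $(1+t)f_\theta$ and $f_\theta\circ(\mathrm{id}+t\xi)$ is realized by $\theta+t\,\Xi(\theta)$ for an affine field $\Xi$ on $\mathbb R^D$. With $r=f_\theta-f^*$, the quantity $\nabla R(\theta)\cdot\Xi(\theta)$ equals $2\langle r,1\rangle$, $2\langle r,f_\theta\rangle$ and the right side of (2), respectively. Each is continuous in $\theta$.

On the event $\theta_t\to\theta_\infty$, the martingale $\sum_t\eta_tU_{t+1}$ converges almost surely, because $\sum_t\eta_t^2<\infty$. Hence $\sum_t\eta_t\nabla R(\theta_t)\cdot\Xi(\theta_\infty)$ converges. Since $\nabla R$ is locally bounded and $\sum_t\eta_t=\infty$, the continuous functions above vanish at $\theta_\infty$. This proves (i).

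### B. Local Properties of the Risk

**Lemma 11 (Weak convexity).** *The network in Proposition 10 can be chosen so that, for some $\varrho>0$ and all $\theta,\theta'$ near $\theta_*$,*
$$R(\theta')\ge R(\theta)+\nabla R(\theta)\cdot(\theta'-\theta)-\tfrac\varrho2|\theta'-\theta|^2. \tag{10}$$

*Proof.* A pattern is *compatible* with $x$ if it agrees with the signs of all non-zero preactivations at $(\theta_*,x)$. Under a frozen pattern, every preactivation is affine in the input. We first arrange the following property.

**(N)** If a preactivation vanishes at $(\theta_*,x)$, then it is non-constant under every compatible pattern. For the corner unit, this is required only if $f_{\theta_*}(x)\le f^*(x)$.

This is clear in layer 1, where compatible patterns correspond to segments of $\Gamma$. On a segment with velocity $\dot\Gamma$, a preactivation $\ell(z)$ in layer 3 has input gradient
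$$(D\phi_*)^\top\nabla_y\ell+\zeta^{-1}(\nabla\ell\cdot\dot\Gamma)(1,\dots,1)^\top .$$
For small $\zeta$, this vanishes only if $\nabla_y\ell=0$ and $\nabla\ell\cdot\dot\Gamma=0$. In that case $\ell$ is a non-zero constant on the segment, since all controls are within $1$ of $\pm A$ at the vertices of $\Gamma$.

For the same reason, $t_0$ is non-constant on any segment where it takes the value $1$, $2$ or $7/3$. This handles the remaining gate units except $\sigma(w+\Lambda\Upsilon)$. It also shows that $\Upsilon$ is not identically zero under any compatible pattern. There are finitely many patterns, so (N) holds in layers 5 and 6 once the $b_i$, and then $\Lambda$, avoid finitely many values.

In layer 8, the relevant points lie outside $T$, where $u=\sum_{j\in J}\lambda_j\circ\phi_*$ under a compatible pattern. If $u=\tau_*$, then $J\ne\emptyset$. If $u=0$ and $f_{\theta_*}(x)\le f^*(x)$, then $\phi_*(x)\notin2B_0$ by (b), so $J\neq\emptyset$ by (A1). In both cases (A2) gives (N).

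By (N) and compactness, for $\theta$ near $\theta_*$ every sufficiently small preactivation has an input gradient bounded away from zero under the pattern at $(\theta,x)$. For the corner unit, this holds where $r_\theta=f_\theta-f^*\le0$.

Let $\delta=|\theta'-\theta|$. Preactivations change by at most $C\delta$. Hence, outside a set of probability $O(\delta)$, only the corner unit can change its state, and only where $r_\theta>0$. Put
$$\Delta=f_{\theta'}-f_\theta-\nabla_\theta f_\theta\cdot(\theta'-\theta).$$
On the exceptional set, $|\Delta|\le C\delta$. Elsewhere, $\Delta$ is $O(\delta^2)$ plus a possible contribution from the corner unit. That contribution is non-negative, because $\sigma$ is convex and the output weight is positive. Thus $\int r_\theta\Delta\,dP\ge-C\delta^2$. Since $R(\theta')-R(\theta)\ge2\langle r_\theta,f_{\theta'}-f_\theta\rangle$, we obtain (10). ∎

Globally subanalytic functions include semialgebraic functions and analytic functions restricted to compact boxes. They are closed under sums, products, composition and partial minimization [22]. The next lemma has a counterpart for polynomial data in [23].

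**Lemma 12.** *Under Assumption 2, the restriction of $R$ to any closed ball is globally subanalytic.*

*Proof.* The inputs with a given pattern form a convex polyhedron, defined by linear inequalities whose coefficients are polynomial in $\theta$. The ball splits into finitely many semialgebraic sets on which the closures of these polyhedra have fixed combinatorial types. On each set, triangulate them, with vertices depending semialgebraically on $\theta$.

Pull back each simplex to the standard simplex. With the pattern frozen, the integral of $(f_\theta-f^*)^2q$ becomes the absolute value of a determinant times an analytic function of $\theta$ and the vertices. These arguments range over a compact set. Summing over the simplices proves the claim. ∎

### C. Non-escaping Probability

**Proposition 13.** *Let $\theta_*$ minimize $R$ on a closed ball $B$ centered at $\theta_*$. Suppose that (10) holds on $B$ and that $R|_B$ is globally subanalytic. Then $\theta_*$ is a stagnation point.*

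*Proof.* Normalize $R(\theta_*)=0$ and define
$$\varphi(\theta)=\min_{z\in B}\{R(z)+\varrho|z-\theta|^2\}.$$
By (10), the objective is strongly convex. Let $\hat\theta$ be its minimizer, and put $d(\theta)=|\theta-\hat\theta|$. Then $\varphi$ is $C^1$ and subanalytic, with $|\nabla\varphi|=2\varrho d$ and $\varrho d^2\le\varphi\le\varrho|\theta-\theta_*|^2$.

The Łojasiewicz inequality for subanalytic functions [24] gives $\vartheta<1$ such that $\varphi^\vartheta\le C|\nabla\varphi|$ near $\theta_*$. We may increase $\vartheta$. Since $\alpha>2/3$, we can thus assume $\alpha+(2\alpha-1)\vartheta>1$.

It suffices to treat $\delta$ so small that the $\delta$-ball around $\theta_*$ lies in $B$ and in this neighborhood. Let $\mathsf T$ be the first exit time from that ball after $t_0$. Put $d_t=d(\theta_t)\mathbf 1\{t<\mathsf T\}$. All expectations are conditional on $\mathcal F_{t_0}$.

*Step 1: summability of $d_t$.* For $\theta\in B$ we have $R(\theta)\ge R(\hat\theta)+\varrho d^2$. Together with (10), this gives $\nabla R(\theta)\cdot(\theta-\hat\theta)\ge\varrho d^2/2$. Using $\hat\theta_t$ as a candidate in $\varphi(\theta_{t+1})$, we find on $\{t<\mathsf T\}$ that
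$$\mathbb E[\varphi(\theta_{t+1})\mid\mathcal F_t]\le\varphi(\theta_t)-\varrho^2\eta_td_t^2+C\eta_t^2 .$$
With this constant, let $a_t=C\sum_{j\ge t}\eta_j^2$ and $V_t=\varphi(\theta_t)+a_t$. By concavity, on the same event,
$$\mathbb E[V_{t+1}^{1-\vartheta}\mid\mathcal F_t]\le V_t^{1-\vartheta}-(1-\vartheta)\varrho^2\eta_td_t^2V_t^{-\vartheta}.$$
Here $V_t^\vartheta\le C(d_t+a_t^\vartheta)$, and $d_t^2/(d_t+a_t^\vartheta)\ge d_t-a_t^\vartheta$. Summation up to $\mathsf T$ yields
$$\sum_{t\ge t_0}\eta_t\,\mathbb Ed_t\le CV_{t_0}^{1-\vartheta}+\sum_{t\ge t_0}\eta_ta_t^\vartheta. \tag{11}$$
The right side tends to zero as $\theta_{t_0}\to\theta_*$ and $t_0\to\infty$.

*Step 2: displacement in one block.* Fix times $s\le s'$ with $\sum_{t=s}^{s'-1}\eta_t\le4$, and work on $\{s<\mathsf T\}$. The minimality of $\hat\theta_s$ gives $R(\theta)-R(\hat\theta_s)\ge-\varrho(2|\theta-\hat\theta_s|^2+d_s^2)$ on $B$. By (10),
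$$\nabla R(\theta)\cdot(\theta-\hat\theta_s)\ge-3\varrho\big(|\theta-\hat\theta_s|^2+d_s^2\big).$$
Therefore $N_t=|\theta_{t\wedge\mathsf T}-\hat\theta_s|^2+d_s^2$ satisfies $\mathbb E[N_{t+1}\mid\mathcal F_t]\le(1+6\varrho\eta_t)N_t+C\eta_t^2$. It follows that
$$\Big(N_t+C\sum_{j=t}^{s'-1}\eta_j^2\Big)\prod_{j=s}^{t-1}(1+6\varrho\eta_j)^{-1},\qquad s\le t\le s',$$
is a non-negative supermartingale. The maximal inequality gives $\mathbb P(\max_tN_t>\lambda^2\mid\mathcal F_s)\le C(d_s^2+\eta_s)/\lambda^2$. Integrating this tail bound, truncated at one, we obtain
$$\mathbb E\max_{s\le t\le s'}|\theta_{t\wedge\mathsf T}-\theta_{s\wedge\mathsf T}|\le C\big(\mathbb Ed_s+\sqrt{\eta_s}\big). \tag{12}$$

*Step 3: summation over blocks.* For large $t_0$, divide time into consecutive windows whose learning rates sum to between $1$ and $2$. In each window, select a time minimizing $\mathbb Ed_s+\sqrt{\eta_s}$. Apply (12) from $t_0$ to the first selected time, and then between consecutive selected times. The expected sum of the maximal displacements is at most
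$$C\Big(d_{t_0}+\sqrt{\eta_{t_0}}+\sum_{t\ge t_0}\eta_t\,\mathbb Ed_t+\sum_{t\ge t_0}\eta_t^{3/2}\Big).$$
By (11) and $\alpha>2/3$, this is finite, so the stopped iterates converge almost surely. It also tends to zero as $\theta_{t_0}\to\theta_*$ and $t_0\to\infty$. Markov's inequality then makes $\mathbb P(\mathsf T<\infty)$ arbitrarily small. ∎

Lemmas 11 and 12 and Proposition 13 prove the first claim of (ii). For the second, note that a Gaussian SGD iterate at any fixed later time lies in any given open ball with positive probability. ∎

## VIII. Proof of the Generalization Gap Bound (Theorem 6)

We may assume that $g$ is regular. Fix a closed cube $\mathcal C\subset(0,1)^p\cap\{x_1>1/2\}$ that does not contain $x^\circ$. Apply Lemma 8 with the tolerance and $\rho$ so small that $\mathcal C$ avoids all $B_i$ and lies in $\phi_*(\mathcal X)$. As in Section VI-E, fix an admissible $G_1$ with $\|G_1-G^0\|_{L^2(\mathcal X')}\le\delta/2$ and $|G_1-G^0|\le1/4$ on $\mathcal C$.

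*Step 1: many minima.* Let $\Delta(t)=\sigma(2t)-2\sigma(2t-1)+\sigma(2t-2)$. For binary vectors $\iota$, put
$$G_\iota(x)=G_1(x)+\delta_1\sum_i\iota_i\,\Delta(kx_1-i).$$
The sum runs over those $i$ for which $[i/k,(i+1)/k]$ lies in the $x_1$-range of $\mathcal C$. The dyadic constant $\delta_1\le1/4$ is independent of $k$ and small compared with $\delta$.

Apply the last two operations in the proof of Lemma 9, namely the shift by $2^{-N}x_p$ and the merging. They make $G_\iota$ admissible with $h=O(k)$ and $N=O(\log k)$, and change it by $O(1/k)$ uniformly.

Lemma 8 and Proposition 10 give local minima $\theta_\iota$ in a common architecture with $O(k\log^2k)$ parameters. Their functions are uniformly bounded and lie within $\varepsilon$ of $g$. Under Assumption 2, they are stagnation points by Section VII.

By the Varshamov–Gilbert bound, there are $e^{ck}$ vectors $\iota$ with pairwise Hamming distances at least $ck$. The corresponding $G_\iota$ are separated in $L^2(\mathcal C)$ by a constant. On $\phi_\iota^{-1}(\mathcal C)$, part (b) of Lemma 8 gives
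$$f_{\theta_\iota}=a_\iota(H-G_\iota\circ\phi_\iota)+b_\iota .$$
Partition the range of $(a_\iota,b_\iota,\phi_\iota)$ into $k^{O(1)}$ sets of diameter $k^{-2}$, and retain the set containing the most vectors. The $G_\iota$ are bounded and $O(k)$-Lipschitz. Replacing these parameters by common values therefore changes the right side by $O(1/k)$. After decreasing $c$, the retained minima form the required set $\Theta_k$. Note that $|\Theta_k|\le2^k$.

*Step 2: the gap.* Let $e_i=Y_i-f^*(X_i)$, and let $P_n$ be the empirical measure of the inputs. Up to a centered term that does not depend on $\theta$, the gap equals $A_\theta+Z_\theta$, where
$$A_\theta=(P-P_n)(f_\theta-f^*)^2,\qquad Z_\theta=\frac2n\sum_{i=1}^ne_i\,(f_\theta-f^*)(X_i).$$
Let $\bar A$ be the average of $|A_\theta|$ over $\Theta_k$. Then $\mathbb E\bar A\le C/\sqrt n$. The set $\Theta'=\{\theta\in\Theta_k:|A_\theta|\le2\bar A\}$ contains at least half of $\Theta_k$ and depends only on the inputs.

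If $n\ge Ck$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, all the functions remain separated by a constant in $L^2(P_n)$.

Sudakov's inequality [25] states that $K$ centered jointly Gaussian variables at pairwise $L^2$-distance at least $a$ have expected maximum at least a universal constant times $a\sqrt{\log K}$. On the separation event, it gives
$$\mathbb E\Big[\max_{\theta\in\Theta'}Z_\theta\,\Big|\,X_1,\dots,X_n\Big]\ge c\sqrt{k/n}.$$
Off this event, the conditional expectation is non-negative. Hence the expected maximal gap is at least $\frac c2\sqrt{k/n}-C/\sqrt n$. This proves the claim for large $k$. ∎
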